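\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\let\emptyset\varnothing
\newcommand{\f}{\boldsymbol}

\title{A short proof that the flow-based ascending auction\\ computes buyer-optimal Walrasian prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer offers several objects, each in several copies, to buyers with integral truncated additive valuations. Eickhoff, McCormick, Peis, Rieken and Vargas Koch proposed an auction for this market which repeatedly raises the prices of the objects in the left-most minimum cut of a flow network. They proved that it ends at the component-wise minimum competitive prices, and that one more maximum flow gives a stable allocation which clears the market.

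We give a short, self-contained proof of this theorem. A stable allocation at any competitive prices above the current ones provides a starting flow in the current network. Augmenting paths from this flow cannot reach an object whose price would overshoot, so no such object lies in the cut. Market clearing then follows from the minimality of the prices by a classical exchange argument. The only tool is the augmenting path method. We do not evaluate cuts, follow flows from one iteration to the next, or use a potential function.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega$ be a finite set of \emph{objects} and $N$ a finite set of \emph{buyers}. Object $i$ comes in $b_i\in\mathbb{Z}_+$ identical copies, called \emph{items}. Buyer $j$ wants at most $d_j\in\mathbb{Z}_+$ items and has value $v_{ij}\in\mathbb{Z}_+$ for each copy of $i$. Such valuations are called \emph{truncated additive}. For a vector $\f z$ and an index set $X$ we write $z(X)=\sum_{i\in X}z_i$, and $\f\chi_X$ is the characteristic vector of $X$.

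A \emph{bundle} for $j$ is an integral vector $\f z$ with $\f 0\le\f z\le\f b$ and $z(\Omega)\le d_j$. At \emph{prices} $\f p\in\mathbb{R}_+^\Omega$, a copy of $i$ gives her the \emph{payoff}
\[
u_{ij}(\f p)\coloneqq v_{ij}-p(i),
\]
and her \emph{preferred} bundles are those of maximum total payoff. An \emph{allocation} $\f x$ gives each buyer $j$ a bundle $\f x_j=(x_{ij})_{i\in\Omega}$ such that $\sum_j x_{ij}\le b_i$ for all $i$. It is \emph{stable} at $\f p$ if all these bundles are preferred. Prices are \emph{competitive} if they admit a stable allocation. They are \emph{Walrasian} if they admit a stable allocation that sells as much as possible, that is, $\min\{b(\Omega),d(N)\}$ items. Walrasian prices of minimum sum are \emph{buyer-optimal}.

Eickhoff, McCormick, Peis, Rieken and Vargas Koch~\cite{EMPRV} compute such prices by an ascending auction with one minimum cut computation per iteration. Their main theorem \cite[Theorem~4]{EMPRV}, restated as Theorem~\ref{thm:main} below, says that the final prices are Walrasian and lie below \emph{every competitive} price vector. The comparison with all competitive vectors, and not only the Walrasian ones, is the basis of their monotonicity results.

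\paragraph{Single-unit matching markets.}
The case $b_i=d_j=1$ goes back to Demange, Gale and Sotomayor~\cite{DGS}, whose analysis has two steps. First, their auction never passes a competitive vector $\f q$, because it does not raise a price that has already reached its value in $\f q$. Second, the minimum competitive prices clear the market. Indeed, an unsold item of positive price can be sold through a chain of exchanges among indifferent buyers, as otherwise some prices could be lowered. We follow this plan.

\subsection{Our contribution}

We prove the theorem of~\cite{EMPRV} in full, for the same algorithms and under the same assumptions. Only the proof is new.

The main point is the argument for the first step (Lemma~\ref{lem:step}). The left-most minimum cut can be read off from any maximum flow, so the analysis may start the flow computation wherever it likes. We start it from a stable allocation at $\f q$, restricted to the objects whose prices must not be raised. No augmenting path can ever reach these objects, and hence they are not in the cut.

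For the second step, we show that the exchange argument of~\cite{DGS} survives the presence of several copies and larger demands (Theorem~\ref{thm:clear}). It does not depend on how the prices were found. This removes the flow updates of~\cite{EMPRV}, with their case distinctions, from the proof.

Section~\ref{sec:auction} describes the auction and states the theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:comparison} compares it with the earlier ones.

\subsection{Known results and related work}

For single-unit markets, Mo, Tsai and Lin~\cite{MTL} and Sankaran~\cite{Sankaran} select the prices to be raised by the labeling method of Ford and Fulkerson; see also~\cite{AAT}. Sotomayor~\cite{Sotomayor} extends the auction of~\cite{DGS} to buyers with larger demands who take at most one item from each seller. Jaume, Mass\'o and Neme~\cite{JMN} allow several copies per buyer and obtain equilibria by linear programming.

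Truncated additive valuations are strong gross substitutes, the multi-unit form of the condition of Kelso and Crawford~\cite{KC}. Ascending auctions for substitutes are due to Gul and Stacchetti~\cite{GS} and Ausubel~\cite{Ausubel}. Ausubel views the auction as the minimization of a Lyapunov function, which is $\mathrm{L}^\natural$-convex by work of Murota, Shioura and Yang~\cite{MSY}. This function also underlies the analyses of more flexible auctions by Ben-Zwi~\cite{BenZwi} for unit supplies and by Murota and Shioura~\cite{MS} for general supplies. Eickhoff, Neuwohner, Peis, Rieken, Vargas Koch and V\'egh~\cite{ENPRVV} show for all strong gross substitutes that the minimum Walrasian prices lie below every competitive vector. Our proof uses none of these results.

\section{The flow-based ascending auction}\label{sec:auction}

The tiers, networks and algorithms in this section are those of \cite[Section~2]{EMPRV}.

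\subsection{Structure of preferred bundles}

Fix prices $\f p$ and a buyer $j$. To build her \emph{greedy bundle}, she scans the objects of positive payoff in order of non-increasing payoff, takes as many copies of each as she can, and stops as soon as she has $d_j$ items. Let $\theta>0$ be the payoff of the last object scanned. Her three \emph{tiers} are
\[
\Omega_{j'}\coloneqq\{i\in\Omega\mid u_{ij}(\f p)>\theta\},\quad
\Omega_{j''}\coloneqq\{i\in\Omega\mid u_{ij}(\f p)=\theta\},\quad
\Omega_{j'''}\coloneqq\{i\in\Omega\mid u_{ij}(\f p)=0\},
\]
where the first two are empty if nothing is scanned. The demands of the tiers are
\[
d_{j'}\coloneqq b(\Omega_{j'}),\quad
d_{j''}\coloneqq\min\{b(\Omega_{j''}),\,d_j-d_{j'}\},\quad
d_{j'''}\coloneqq\min\{b(\Omega_{j'''}),\,d_j-d_{j'}-d_{j''}\}.
\]
Since the scan continues beyond $\Omega_{j'}$, we have
\begin{equation}\label{eq:top}
b(\Omega_{j'})<d_j\qquad\text{whenever }\Omega_{j'}\neq\emptyset .
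\end{equation}

As usual, we represent unused demand by a \emph{null object} $o\notin\Omega$ with value $0$ for all buyers, price $0$ and supply $b_o=\infty$. A bundle $\f z$ for $j$ contains $z_o\coloneqq d_j-z(\Omega)$ null items. These belong to no tier and do not count as sold.

\begin{observation}\label{obs:bundles}
For a bundle $\f z$ of buyer $j$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\f z$ is preferred at $\f p$.
\item $u_{kj}(\f p)\ge u_{ij}(\f p)$ for all $k,i\in\Omega\cup\{o\}$ with $z_k>0$ and $z_i<b_i$.
\item $z(\Omega_{j'})=d_{j'}$, $z(\Omega_{j''})=d_{j''}$, and all other items in $\f z$ have payoff $0$.
\end{enumerate}
\end{observation}
\begin{proof}
Counting null items, a bundle is a selection of exactly $d_j$ items. Both (a) and (b) say that its multiset of payoffs consists of the $d_j$ largest available ones. The greedy bundle has this property, and (c) says that $\f z$ has the same multiset of payoffs as the greedy bundle.
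\end{proof}

\subsection{The auxiliary flow networks}\label{sec:networks}

The network $G(\f p)$ has a source $s$, a sink $t$, a vertex for each object in $\Omega$, and \emph{tier vertices} $j'$ and $j''$ for each buyer $j$. Its arcs are
\begin{align*}
(s,w)&\quad\text{of capacity $d_w$, for each tier vertex $w$,}\\
(w,i)&\quad\text{of capacity $\min\{b_i,d_w\}$, for each tier vertex $w$ and each $i\in\Omega_w$,}\\
(i,t)&\quad\text{of capacity $b_i$, for each $i\in\Omega$.}
\end{align*}
For $w=j'$ the middle capacity is just $b_i$. An integral flow \emph{induces} an allocation: each unit on a path $s$-$w$-$i$-$t$ is a copy of $i$ given to the buyer to whom $w$ belongs. Conversely, to \emph{route} such an item is to send one unit along this path.

The second network is defined on the \emph{balanced market}. If $b(\Omega)>d(N)$, add a dummy buyer with demand $b(\Omega)-d(N)$. If $b(\Omega)<d(N)$, add a dummy object with supply $d(N)-b(\Omega)$ and price $0$. All values involving the dummy are $0$. The network $H(\f p)$ consists of $G(\f p)$ for the balanced market and, for each buyer $j$, a vertex $j'''$ with an arc $(s,j''')$ of capacity $d_{j'''}$ and arcs $(j''',i)$ of capacity $b_i$ for $i\in\Omega_{j'''}$.

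We use two textbook facts about networks with integral capacities \cite[Chapter~I]{FF}.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item Every integral feasible flow can be turned into an integral maximum flow by finitely many augmentations along simple $s$-$t$-paths in the residual network.
\item For every maximum flow, the vertices reachable from $s$ in the residual network form the unique inclusion-wise minimal source side of a minimum cut. This set is the \emph{left-most min cut}.
\end{enumerate}

\subsection{Computation of prices and allocation}

\paragraph{Price-Raising Algorithm.} Start with $\f p\coloneqq\f 0$ and repeat the following steps.
\begin{enumerate}[itemsep=0pt]
\item Compute an integral maximum flow in $G(\f p)$. If it saturates all arcs leaving $s$, return $\f p^*\coloneqq\f p$.
\item Otherwise, let $I$ be the set of objects in the left-most min cut of $G(\f p)$, and set $\f p\coloneqq\f p+\f\chi_I$.
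\end{enumerate}

\paragraph{Allocation Algorithm.} Compute any integral maximum flow in $H(\f p^*)$. Delete the dummy, if there is one, from the induced allocation and return the result $\f x^*$.

\begin{theorem}[{Eickhoff et al.~\cite[Theorem~4]{EMPRV}}]\label{thm:main}
In the market of Section~\ref{sec:intro}, the Price-Raising Algorithm terminates with the component-wise minimum competitive price vector $\f p^*$. The allocation $\f x^*$ is stable at $\f p^*$, sells $\min\{b(\Omega),d(N)\}$ items, and sells every item of positive price. In particular, $\f p^*$ is the unique buyer-optimal Walrasian price vector.
\end{theorem}

\section{The auction finds the buyer-optimal equilibrium}\label{sec:proof}

We first treat the prices and then the allocation.

\subsection{The auction never passes a competitive price vector}

\begin{theorem}\label{thm:min}
The Price-Raising Algorithm terminates. Its output $\f p^*$ is integral and competitive, and $\f p^*\le\f q$ for every competitive $\f q\in\mathbb{R}_+^\Omega$.
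\end{theorem}
\begin{proof}
Let $\f q$ be competitive. Such vectors exist, since the empty allocation is stable when all prices exceed all values. The current vector $\f p$ is always integral, and by Lemma~\ref{lem:step} below the inequality $\f p\le\f q$ is preserved in every iteration.

Each execution of Step~2 raises some price. Indeed, some arc $(s,w)$ is unsaturated, while the arcs leaving $w$ have total capacity at least $\min\{b(\Omega_w),d_w\}=d_w$. So one of them is unsaturated too, and its head lies in $I$ by (F2). Hence the algorithm stops at some $\f p^*\le\f q$. Its last flow induces a stable allocation by Observation~\ref{obs:bundles}(c).
\end{proof}

\begin{lemma}\label{lem:step}
Let $\f p$ be an integral price vector and $I$ the set of objects in the left-most min cut of $G(\f p)$. If $\f q\ge\f p$ is competitive, then $\f q\ge\f p+\f\chi_I$.
\end{lemma}
\begin{proof}
We have to show that $I$ is disjoint from
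\[
E\coloneqq\{i\in\Omega\mid q(i)<p(i)+1\}.
\]
Let $\f y$ be a stable allocation at $\f q$. All tiers refer to $\f p$. Call a tier vertex $w\in\{j',j''\}$ \emph{full} if $y_j(\Omega_w\cap E)\ge d_w$.

\begin{claim}\label{claim:full}
If $w\in\{j',j''\}$ is not full, then $y_{ij}=b_i$ for all $i\in\Omega_w\cap E$.
\end{claim}
\begin{proof}[Proof of the claim]
Suppose that $y_{ij}<b_i$ for some $i\in\Omega_w\cap E$. By Observation~\ref{obs:bundles}(b), every $k\in\Omega\cup\{o\}$ with $y_{kj}>0$ satisfies
\[
u_{kj}(\f p)\ \ge\ u_{kj}(\f q)\ \ge\ u_{ij}(\f q)\ >\ u_{ij}(\f p)-1 .
\]
By integrality, $u_{kj}(\f p)\ge u_{ij}(\f p)>0$, so $k\ne o$. If $u_{kj}(\f p)>u_{ij}(\f p)$, then $k\in\Omega_{j'}$. If the two payoffs are equal, then $k\in\Omega_w$, and the displayed chain gives $k\in E$. Thus $j$ receives $d_j$ items from $\Omega_{j'}\cup(\Omega_w\cap E)$. For $w=j'$ this contradicts~\eqref{eq:top}. For $w=j''$ it gives $y_j(\Omega_w\cap E)\ge d_j-d_{j'}\ge d_w$, so $w$ is full.
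\end{proof}

For each buyer $j$ and each $w\in\{j',j''\}$, consider the items that $\f y$ gives to $j$ from $\Omega_w\cap E$. Route exactly $d_w$ of them if $w$ is full, and all of them otherwise. At most $d_w$ units pass through $w$ and, as $\f y$ is an allocation, at most $b_i$ units pass through object $i$. So we obtain an integral feasible flow in $G(\f p)$.

Let $Z$ consist of $E$ and the full tier vertices. The flow has two properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Every arc entering $Z$ is saturated.} An arc $(s,w)$ with $w$ full carries $d_w$ units. An arc $(w,i)$ with $w$ not full and $i\in E$ carries $b_i$ units by the claim.
\item \emph{Flow leaves $Z$ only on arcs into $t$.} This holds because only items from $E$ were routed.
\end{enumerate}
Consequently, every residual arc entering $Z$ starts at $t$. A simple $s$-$t$-path in the residual network therefore avoids $Z$, and augmenting along it preserves (i) and (ii). By (F1), some maximum flow satisfies (i) and (ii). In its residual network $t$ is not reachable from $s$, and hence no vertex of $Z$ is. By (F2), $I\cap E=\emptyset$.
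\end{proof}

\begin{example}
Take objects $\alpha,\beta$ with supplies $1,3$ and two buyers, each of demand $2$, with values $(4,1)$ and $(3,1)$. At $\f p=(0,0)$, both have $\Omega_{j'}=\{\alpha\}$, $\Omega_{j''}=\{\beta\}$ and $d_{j'}=d_{j''}=1$. The vector $\f q=(2,0)$ is competitive: buyer~1 gets one copy of each object and buyer~2 gets two copies of $\beta$. Here $E=\{\beta\}$ and $Z=\{1'',2'',\beta\}$. The proof routes one copy of $\beta$ for each buyer, which saturates both arcs into $Z$. The left-most min cut is $\{s,1',2',\alpha\}$.
\end{example}

The proof of Theorem~\ref{thm:min} also applies to any integral starting vector $\f p_0$ with $\f 0\le\f p_0\le\f p^*$, since such a vector lies below every competitive one (cf.\ \cite[Observation~14]{EMPRV}).

\subsection{Minimum competitive prices clear the market}

We now adapt the exchange argument of~\cite{DGS}. It uses only the properties of $\f p^*$ stated in Theorem~\ref{thm:min}.

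\begin{theorem}\label{thm:clear}
Some stable allocation at $\f p^*$ sells every item of positive price and sells $\min\{b(\Omega),d(N)\}$ items in total.
\end{theorem}
\begin{proof}
Choose a stable allocation $\f x$ that maximizes the revenue $\sum_{i,j}p^*(i)x_{ij}$ and, subject to this, the number of items sold. Define a digraph on $\Omega\cup\{o\}$ with an arc $(k,i)$ whenever some buyer $j$ can trade a copy of $k$ for a copy of $i$ at no loss, that is,
\[
x_{kj}>0,\qquad x_{ij}<b_i,\qquad u_{kj}(\f p^*)=u_{ij}(\f p^*).
\]
Let $X$ be the set of vertices that cannot be reached from a vertex of price $0$. Then $o\notin X$ and $\f p^*-\f\chi_X\ge\f 0$. Moreover, $\f x$ is still stable at $\f p^*-\f\chi_X$. Indeed, lowering the prices on $X$ can only harm an inequality in Observation~\ref{obs:bundles}(b) if $k\notin X$ and $i\in X$. In this case $(k,i)$ is not an arc, so the inequality is strict at $\f p^*$ and has slack at least $1$. The minimality of $\f p^*$ now gives $X=\emptyset$.

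Suppose that an object $i$ of positive price is not sold out. Take a simple path to $i$ from a vertex $k$ of price $0$, and carry out one trade for each of its arcs. Each object is given up at most once and taken at most once. So every buyer still has a bundle, even if she trades several times, and her total payoff is unchanged. One more copy of $i$ and one fewer of $k$ are held, and all other totals stay the same. This is a stable allocation of higher revenue, a contradiction.

Finally, suppose that fewer than $\min\{b(\Omega),d(N)\}$ items are sold. Then some object $i$ has an unsold copy and some buyer $j$ has unused demand. As $p^*(i)=0$, giving her this copy changes her payoff by $v_{ij}\ge0$. The result is a stable allocation with the same revenue and more items sold, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:min} and~\ref{thm:clear}, the vector $\f p^*$ is Walrasian and lies below every competitive vector. So it is the unique buyer-optimal Walrasian vector. It remains to consider $\f x^*$.

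Let $B\coloneqq\max\{b(\Omega),d(N)\}$. Extend the allocation of Theorem~\ref{thm:clear} to the balanced market, by giving the unsold items to the dummy buyer or by filling the unused demands with the dummy object. All added items have payoff $0$, and the dummy buyer has no positive payoffs. So the extension is stable, and it sells $B$ items. By Observation~\ref{obs:bundles}(c), each buyer $j$ gets $d_{j'}$ items from $\Omega_{j'}$ and $d_{j''}$ items from $\Omega_{j''}$. Her remaining items lie in $\Omega_{j'''}$, so there are at most $d_{j'''}$ of them. Routing all items thus gives a feasible flow of value $B$ in $H(\f p^*)$.

The arcs leaving $s$ have total capacity at most $B$, and so do the arcs entering $t$. Hence \emph{every} integral maximum flow saturates all of them. By Observation~\ref{obs:bundles}(c), it induces a stable allocation of the balanced market, which sells all items and fills all demands. Dummy items have payoff $0$, so deleting the dummy leaves a stable allocation $\f x^*$ with $\min\{b(\Omega),d(N)\}$ items. The items not sold by $\f x^*$ are those of the dummy buyer. Her bundle is preferred and her values are $0$, so these items have price $0$.
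\end{proof}

\section{Comparison with existing proofs}\label{sec:comparison}

\paragraph{The original proof.}
In~\cite{EMPRV}, minimality is derived from a Hall-type characterization of competitive prices (Lemma~10), a lower bound on the demand for the objects that would overshoot (Claim~13), and a computation of the capacities of two cuts (Lemma~12). Our Claim~\ref{claim:full} plays the role of that lower bound, and both are forms of the substitutes property~\cite{KC}. Ours, however, concerns one tier of one buyer and does not involve the cut. The Hall condition and the capacity computation give way to the familiar fact that augmenting does not make new vertices reachable.

Market clearing is derived in~\cite{EMPRV} from the history of the auction. A flow is carried from each network to the next, which requires an analysis of how objects move between tiers (Lemmas~6 and~8). Flow discarded on the way is reassigned at the end (Theorem~15). Our proof never compares two networks $G(\f p)$ at different prices. The flow updates remain useful for the running time analysis in~\cite{EMPRV}.

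\paragraph{The Lyapunov function.}
The statements about prices can also be obtained from the general theory \cite{Ausubel,MSY,BenZwi,MS}. This route takes as input the existence of equilibria, their description as minimizers of the Lyapunov function, and the submodularity or $\mathrm{L}^\natural$-convexity of that function. One then has to identify the left-most min cut with the minimal steepest descent direction \cite[Section~5.1]{EMPRV}. A further theorem extends the comparison from Walrasian to competitive prices \cite[Section~5.2]{ENPRVV}. This theory covers many more valuations than we do. For truncated additive valuations, Section~\ref{sec:proof} needs none of these steps, and the existence of an equilibrium comes out as a consequence.

\section{Conclusion and outlook}

The correctness of the flow-based auction rests on two reachability arguments. An object whose price would overshoot cannot be reached from the source of the residual network. At the minimum competitive prices, every object can be reached by trades from an object of price $0$, possibly the null object. The first argument uses little about the auction beyond the fact that the raised set is found by an augmenting path search. It would be interesting to see whether it gives an equally short analysis for strong gross substitutes, where this search takes place in the exchange graph of~\cite{ENPRVV}.

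\begin{thebibliography}{99}

\bibitem{AAT} T.~Andersson, C.~Andersson, A.~J.~J.~Talman. Sets in excess demand in simple ascending auctions with unit-demand bidders. \emph{Annals of Operations Research} 211, 27--36 (2013).

\bibitem{Ausubel} L.~M.~Ausubel. An efficient dynamic auction for heterogeneous commodities. \emph{American Economic Review} 96, 602--629 (2006).

\bibitem{BenZwi} O.~Ben-Zwi. Walrasian's characterization and a universal ascending auction. \emph{Games and Economic Behavior} 104 (2017). arXiv:1605.03826.

\bibitem{DGS} G.~Demange, D.~Gale, M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy} 94, 863--872 (1986).

\bibitem{EMPRV} K.~Eickhoff, S.~T.~McCormick, B.~Peis, N.~Rieken, L.~Vargas Koch. A flow-based ascending auction to compute buyer-optimal Walrasian prices. \emph{Networks} (2024), doi:10.1002/net.22218. Statement numbers refer to arXiv:2304.14262, version dated April 18, 2024.

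\bibitem{ENPRVV} K.~Eickhoff, M.~Neuwohner, B.~Peis, N.~Rieken, L.~Vargas Koch, L.~A.~V\'egh. Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

\bibitem{FF} L.~R.~Ford, D.~R.~Fulkerson. \emph{Flows in Networks}. Princeton University Press (1962).

\bibitem{GS} F.~Gul, E.~Stacchetti. The English auction with differentiated commodities. \emph{Journal of Economic Theory} 92, 66--95 (2000).

\bibitem{JMN} D.~Jaume, J.~Mass\'o, A.~Neme. The multiple-partners assignment game with heterogeneous sales and multi-unit demands: competitive equilibria. \emph{Mathematical Methods of Operations Research} 76, 161--187 (2012).

\bibitem{KC} A.~S.~Kelso, V.~P.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504 (1982).

\bibitem{MTL} J.-P.~Mo, P.-S.~Tsai, S.-C.~Lin. Pure and minimal overdemanded sets: a note on Demange, Gale and Sotomayor. Unpublished manuscript (1988), as described in \cite{AAT,MS}.

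\bibitem{MS} K.~Murota, A.~Shioura. Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765 (2026).

\bibitem{MSY} K.~Murota, A.~Shioura, Z.~Yang. Time bounds for iterative auctions: a unified approach by discrete convex analysis. \emph{Discrete Optimization} 19, 36--62 (2016).

\bibitem{Sankaran} J.~K.~Sankaran. On a dynamic auction mechanism for a bilateral assignment problem. \emph{Mathematical Social Sciences} 28, 143--150 (1994).

\bibitem{Sotomayor} M.~Sotomayor. Adjusting prices in the many-to-many assignment game. Working Paper 2008-13, Department of Economics, Brown University.

\end{thebibliography}

\end{document}
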